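# Community recovery in the stochastic block model with small communities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a stochastic block model with $n$ vertices, $K$ communities, smallest community size $m\ge2$ and an arbitrary connectivity matrix with largest entry $Q_\infty$. Let $\Delta$ be the smallest squared distance between the connectivity profiles of two communities. Lemhadri and Emin proved that the PECOK program, given $K$, recovers the communities exactly when $\Delta/Q_\infty\gtrsim \ln n+n/m$. We give a polynomial-time procedure that needs no model parameter, not even $K$, and succeeds when
$$\Delta/Q_\infty\ \gtrsim\ \ln n+\min\Big\{\sqrt{n\ln(1+n/m^2)},\ \sqrt{KnQ_\infty}\Big\}.$$
The second entry of the minimum does not involve the community sizes and remains valid for $m=1$. We also prove a lower bound for low-degree polynomials. It matches the minimum up to a constant when the minimum is polynomially smaller than $\sqrt n$, and up to logarithmic factors otherwise.

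## 1 Introduction

### 1.1 The problem of community recovery

Community recovery asks for a partition of a network into groups of vertices that connect to the rest of the network in the same way. The groups need not be denser inside than outside. Their number is usually unknown, and their sizes can differ by orders of magnitude. We ask how different two groups must be for an efficient algorithm to classify every vertex correctly.

### 1.2 The stochastic block model

The standard setting for this question is the stochastic block model (SBM) [2]. For an arbitrary connectivity matrix, Lemhadri and Emin [1] adapted the PECOK relaxation of $K$-means [3]. They proved exact recovery under the condition
$$\Delta\ \ge\ c\Big(Q_\infty\ln n+\frac{\ln n+nQ_\infty}{m}\Big).\tag{1}$$
A term of order $nQ_\infty/m$ also appears in the later analysis of relaxed $K$-means [4] and in guarantees for spectral methods [5, 6].

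One small community is enough to make this term prohibitive. Since $\Delta\le nQ_\infty^2$ in every model, condition (1) cannot hold when $m<c/Q_\infty$. We show how far this term can be lowered in polynomial time.

### 1.3 Our approach

We decide separately for each pair of vertices whether they share a community. If they do, the difference of their rows has uniformly random signs. This gives a test whose level is known without any model parameter. The test is run along many subspaces computed from the rest of the graph, and only one of them has to be informative.

Two constructions give the improvement over (1). The first uses a rough clustering, which may miss all the small communities, as a coordinate system. The second is a *sieve*: a quadratic program that discards most vertices while keeping enough of them to represent a given community. A spectral method then applies to the vertices that remain.

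## 2 The stochastic block model

### 2.1 Definitions and notations

For a matrix $M$, we write $M_{IJ}$ for a submatrix, $\|M\|$ for the operator norm and $\|M\|_F$ for the Frobenius norm. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the supremum norm. The orthogonal projection on a subspace $\mathcal L$ is $\Pi_{\mathcal L}$.

The model is specified as follows.

- Each vertex $i\in[n]$ has a deterministic label $g_i\in[K]$. The labels define a partition $G=(G_k)_{k\le K}$, and $m=\min_k|G_k|\ge1$.
- The connectivity matrix $Q\in[0,1]^{K\times K}$ is symmetric, with largest entry $Q_\infty>0$. We set $P_{ii'}=Q_{g_ig_{i'}}$ for all $i,i'$.
- The adjacency matrix $X$ is symmetric with zero diagonal. Its entries $X_{ii'}$, $i<i'$, are independent Bernoulli variables with means $P_{ii'}$.

The *profile* $\mu_k\in\mathbb R^n$ is the row of $P$ shared by the vertices of $G_k$. Exact recovery means returning the unlabelled partition $G$.

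### 2.2 Parameter estimation in an SBM

Three families of methods are relevant here.

- *Local refinement* of a preliminary clustering attains sharp constants. For general $Q$ this is known with a fixed number of communities of comparable sizes, even when the parameters are unknown [8]. See [10] for a recent refinement and [9] for the assortative case.
- *Spectral and semi-definite methods* [1, 4, 5, 6] allow general $Q$, growing $K$ and unequal sizes. They require $\Delta/Q_\infty$ to be at least of order $n/m$.
- *Counting common neighbours* handles very small communities, as in [11, 12] for planted partitions. For general $Q$ and $m\ge2$, the usual union bound gives the condition $\Delta/Q_\infty\gtrsim\sqrt{n\ln n}$, which we regard as known. Even, Giraud and Verzelen [13] show that the analogues of this rate and the previous one describe low-degree clustering of balanced Gaussian mixtures, up to logarithms, in a wide range of dimensions.

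For general $Q$ and general sizes, the best polynomial-time condition we know of is therefore
$$\Delta/Q_\infty\ \gtrsim\ \ln n+\min\big\{n/m,\ \sqrt{n\ln n}\big\}.\tag{2}$$

## 3 Main results

### 3.1 The algorithm

The inputs are $X$ and a confidence exponent $r>0$. For two vertices $a\ne b$, set
$$V=[n]\setminus\{a,b\},\qquad Z=(X_{ai}-X_{bi})_{i\in V}.$$
For a subspace $\mathcal L\subset\mathbb R^V$, define
$$T(\mathcal L)=\sup_{\nu\in\mathcal L}\frac{\langle\nu,Z\rangle^2}{\sum_i\nu_i^2Z_i^2}\qquad(0/0=0).$$
Since $Z_i\in\{0,\pm1\}$, this is the squared norm of the projection of $Z$ on $\{(\nu_i|Z_i|)_i:\nu\in\mathcal L\}$.

Section 3.2 builds a list of at most $n^8$ subspaces from $X_{VV}$ and independent coin flips. We say that $a$ and $b$ are *separated* if some $\mathcal L$ in the list satisfies
$$T(\mathcal L)>2\dim\mathcal L+4(r+10)\ln n.$$
Join every pair that is not separated, and let $\widehat G$ be the partition into connected components.

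Calibration by sign symmetry is classical [19]. Leaving out the vertex under test is used in [9], and classifying a vertex by its edge counts to estimated classes is used in [8].

### 3.2 The list of subspaces

A step that is undefined because some set is too small is skipped.

**Class spaces.** For each $k\le|V|$, compute a best rank-$k$ approximation of $X_{VV}$. Cluster its rows with a constant-factor approximation algorithm for $k$-means [24]. The vectors that are constant on each resulting class form a *class space*.

**The sieve.** Assign each vertex of $V$ independently and uniformly to one of four sets: seeds $S$, rows $R$, and columns $V_1$ and $V_2$. For each $a'\in S$ and each integer $1\le N\le|R|$, let $w\in\mathbb R^R$ solve
$$\min\Big\{\Big|X_{a'V_1}-\sum_{i\in R}w_iX_{iV_1}\Big|^2\ :\ 0\le w_i\le \frac1N,\ \ \sum_iw_i=1\Big\}.\tag{3}$$
Form $I(a',N)\subset R$ by keeping each $i$ independently with probability $Nw_i$.

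**Spectral spaces.** Let $\Sigma=X_{RV_2}X_{RV_2}^t$. For $i\in R$, choose $\hat\imath\in R\setminus\{i\}$ to minimize
$$\max_{h\in R\setminus\{i,\hat\imath\}}|\Sigma_{ih}-\Sigma_{\hat\imath h}|.$$
Let $\widehat\Sigma$ be $\Sigma$ with each diagonal entry $\Sigma_{ii}$ replaced by $\Sigma_{i\hat\imath}$. Correcting the diagonal by a nearest neighbour follows [3], and the dissimilarity is that of [26]. The *spectral spaces* are the following subspaces of $\mathbb R^{V_2}\subset\mathbb R^V$:

- for each $k$, the span of the $k$ leading right singular vectors of $X_{RV_2}$;
- for each $k,N$ and $a',b'\in S$, with $I=I(a',N)\cup I(b',N)$, the image under $X_{IV_2}^t$ of the span of the eigenvectors of $\widehat\Sigma_{II}$ for its $\min(k,|I|)$ largest eigenvalues.

**Directions.** The *directions* are the nonzero vectors of one of two forms:

- $X_{a'V}-X_{b'V}$, with $a',b'\in V$;
- $\Pi_{\mathcal M}(X_{a'V_2}-X_{b'V_2})$, with $a',b'\in S$ and $\mathcal M$ any spectral space.

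Normalize each direction to unit length, then clip its entries to $[-\tau,\tau]$, for each $\tau\in\{1/n,2/n,\dots,1\}$.

The list consists of the class spaces and the lines spanned by the clipped directions. It has at most $n+n^3+n^4+n^7\le n^8$ members. The procedure runs in polynomial time, with the usual convention that spectral decompositions are exact.

### 3.3 Recovery guarantee and lower bound

**Definition:** As in [1], let
$$\Delta=\Delta_G(Q)=\min_{j\neq k}\sum_{l=1}^K|G_l|\,(Q_{lj}-Q_{lk})^2=\min_{j\ne k}|\mu_j-\mu_k|^2,$$
with $\Delta=\infty$ if $K=1$. Let
$$\Lambda=\min\big\{\ln(1+n/m^2),\ KQ_\infty\big\}\quad\text{if }m\ge2,\qquad \Lambda=KQ_\infty\quad\text{if }m=1.$$

**Remark 1:** We always have $\sqrt{n\Lambda}\le n/m$. For $m\geq2$ we also have $\sqrt{n\Lambda}\le\sqrt{n\ln n}$. Thus each of (1) and (2) implies the following assumption.

**Assumption:** For a positive constant $c$,
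$$\Delta\ \ge\ c\,Q_\infty\big(\ln n+\sqrt{n\Lambda}\big).$$

**Theorem 1** *For every $r>0$ there are constants $c$ and $c_1$, depending only on $r$, such that $\mathbb P(\widehat G=G)\ge1-c_1/n^{r}$ in every SBM that satisfies the assumption with constant $c$.*

The next theorem shows that low-degree polynomials need the term $\sqrt{n\Lambda}$, even when $Q$ is known. In it, $K$, $m$ and $\rho$ are bounds that define a class of models.

**Theorem 2** *Let $K\ge3$, $m\geq1$ and $D\ge1$ be integers, let $\rho\in(0,1]$, and suppose that*
$$s:=\min\Big\{\frac nm,\ \sqrt{Kn\rho},\ n\rho,\ \frac{\sqrt n}{D^2}\Big\}\ge16.$$
*There are a connectivity matrix with at most $K$ rows and $Q_\infty\le\rho$, and a law for i.i.d. labels, with the following properties.*

*(a) With probability at least $1-ne^{-\sqrt n/4}$, every community has at least $m$ vertices, a distinguished community $G_0$ has more than $n/2$ vertices, and $\Delta\ge\rho s/256$.*

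*(b) Let $x=\mathbf 1\{1\notin G_0\}$. Every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E\,(f(X)-x)^2\ \ge\ (1-s^2/n)\operatorname{Var}(x).$$

**Remark 2:** On the event in (a), exact recovery determines $x$. Yet $s^2/n\le D^{-4}$, so by (b) a polynomial of degree $D$ does hardly better than a constant. The entry $n\rho$ in $s$ is no restriction, because $\Delta\le n\rho^2$ whenever there are at least two communities.

Theorem 2 therefore matches the term $\sqrt{n\Lambda}$ up to a constant whenever
$$\min\{n/m,\sqrt{Kn\rho}\}\le\sqrt n/D^2.$$
If this minimum is at most $n^{1/2-\eta}$, one may take $D=\lfloor n^{\eta/2}\rfloor$. In the remaining cases with $m\ge 2$, the gap is at most of order $D^2\sqrt{\ln n}$. The term $\ln n$ is necessary for all estimators, already with two equal communities [11, 25].

## 4 Comparison with previous results

*Few communities of unequal sizes.* Take two communities of size about $n/2$ and a third of size $m$. Let $Q=\rho Q_0$, where $Q_0$ is fixed and its rows are distinct on the first two columns. Then $\Delta\asymp n\rho^2$. Condition (2) asks for
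$$n\rho\gtrsim\ln n+\min\{n/m,\sqrt{n\ln n}\},$$
which means degrees of order at least $\sqrt n$ when $m\le\sqrt n$. Theorem 1 asks only for $n\rho\gtrsim\ln n$, for every $m\ge1$.

More generally, if $\Delta\asymp nQ_\infty^2$, then $nQ_\infty\gtrsim K+\ln n$ suffices whatever the sizes. If $KnQ_\infty\lesssim\ln^2n$, the assumption reduces to the information-theoretic order $\Delta\gtrsim Q_\infty\ln n$. Earlier work on recovery in the presence of small clusters, such as [14], concerns planted partitions and recovers the large clusters first.

*Many communities of equal size.* With $m=n/K\ge2$, condition (2) involves $\min\{K,\sqrt{n\ln n}\}$, while ours involves at most $\sqrt{n\ln(1+K^2/n)}$. At $K=\sqrt{n\ln n}$ the requirement drops from $\sqrt{n\ln n}$ to $\sqrt{n\ln\ln n}$.

A logarithm of this form is known from covariance thresholding in sparse PCA [17]. Shrinking a graph around a seed before a spectral step goes back to [18] for planted cliques. Program (3) makes this possible without assortativity or balance.

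*The planted partition model.* With equal sizes and two parameters $p>q$, our condition has the same order as (1) wherever it can hold. The gain there is that $K$ is not needed, a question left open in [1]. The algorithms of [15, 16] for more than $\sqrt n$ communities exploit this special structure. Their guarantees neither imply ours nor follow from it.

*Lower bounds.* Low-degree bounds for block models appear in [15, 21, 27]. We use the cumulant method of Schramm and Wein [20]. To obtain the term $\sqrt{Kn\rho}$, we hide a signed Hadamard pattern inside one large community.

We do not obtain sharp constants, and the running time is a polynomial of high degree. Theorem 2 is evidence of computational hardness, not a lower bound for all efficient algorithms. The logarithmic gap in Remark 2 remains open.

## 5 Proofs

### 5.1 Proof of Theorem 1

Write $\rho=Q_\infty$, $\sigma=\rho\sqrt n$ and $E=X-P$. The letter $C$ denotes constants that depend on $r$ but not on $c$. "With high probability" (w.h.p.) means with probability at least $1-Cn^{-r-2}$. By a union bound, it suffices to show that each fixed pair $a\neq b$ is treated correctly w.h.p. Note that $Z$ is independent of the list.

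**Lemma 1** *If $g_a=g_b$, then $a$ and $b$ are separated with probability at most $n^{-r-2}$.*

From now on $a\in G_j$ and $b\in G_k$ with $j\ne k$. Set $\delta=\mathbb EZ=(\mu_j-\mu_k)_V$, so that $|\delta|_\infty\le\rho$.

Since $\Delta\le\sigma^2$, the assumption gives $n\rho\ge c\ln n$. By enlarging $c$, we may therefore suppose that $n$ exceeds any constant depending on $r$.

Theorem 5.2 of [7] states that, if $n\rho\ge\ln n$, then for every $r'>0$ we have $\|X-\mathbb EX\|\le C_{r'}\sqrt{n\rho}$ with probability at least $1-n^{-r'}$. Also $\|P-\mathbb EX\|\le\rho$. Together with Chernoff's bound, this gives w.h.p.
$$\|E\|^2\le Cn\rho\quad\text{and all degrees are at most }2n\rho.\tag{4}$$

**Lemma 2** *There is $c_2=c_2(r)\geq 1$ such that, conditionally on $X_{VV}$ and the coin flips, $a$ and $b$ are separated w.h.p. in each of the following situations:*

*(i) some class space $\mathcal L$ satisfies $|\Pi_{\mathcal L}\delta|^2\ge c_2\rho(\dim\mathcal L+\ln n)$;*

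*(ii) some direction $\nu$ satisfies $\langle\nu,\delta\rangle^2\ge c_2\rho\,|\nu|^2\ln n$.*

We show that (i) or (ii) holds w.h.p., in four cases. Cases 2 and 3 use standard arguments. The improvement over (2) comes from Cases 1 and 4.

**Case 1: $\Lambda=K\rho$.** This case is settled by the next lemma.

**Lemma 3** *If $\Delta\ge c\rho(\ln n+\sqrt{Kn\rho})$ with $c$ large enough, then (i) holds w.h.p.*

In the other cases, $m\ge2$ and $\Lambda=\ln(1+n/m^2)$.

**Case 2: $m\le n^{2/5}$.** Here $\Lambda\ge\frac15\ln n$. Choose $a'\in G_j\setminus\{a\}$ and $b'\in G_k\setminus\{b\}$, and let $\nu=X_{a'V}-X_{b'V}$.

The coordinates $a'$ and $b'$ contribute at most $2\rho$ in absolute value to $\langle\nu,\delta\rangle$. The remaining terms are independent and bounded by $\rho$. Their sum has a mean $\Delta'\ge\Delta-4\rho^2$ and variance at most $2\rho\Delta'$. Bernstein's inequality gives $\langle\nu,\delta\rangle\ge\Delta/2$ w.h.p., and (4) gives $|\nu|^2\le4n\rho$. Thus
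$$\frac{\langle\nu,\delta\rangle^2}{|\nu|^2}\ge\frac{\Delta^2}{16n\rho}\ge \frac{c^2}{80}\,\rho\ln n,$$
and (ii) holds.

Now suppose that $m>n^{2/5}$. By Chernoff's bound, w.h.p. each of $S,R,V_1,V_2$ contains at least a fifth of every community. We condition on such a split. Every $y\in\mathbb R^n$ that is constant on communities then satisfies
$$|y|^2\le5|y_{V_1}|^2\quad\text{and}\quad|y|^2\le5|y_{V_2}|^2.\tag{5}$$

**Lemma 4** *Suppose that w.h.p. some spectral space $\mathcal M$ of dimension at most $K$ satisfies*
$$|\Pi_{\mathcal M}\delta|^2\ge64c_2\,\rho\big(\ln n+\sqrt{K\ln n}\big).\tag{6}$$
*Then (ii) holds w.h.p.*

**Case 3: $m\ge\sqrt n$.** Here $\sqrt{n\Lambda}\ge n/(2m)$. As in [5, 6], let $\mathcal M$ be spanned by the $K$ leading right singular vectors of $X_{RV_2}$. Since $P$ has rank at most $K$,
$$\|P_{RV_2}(\mathrm{Id}-\Pi_{\mathcal M})\|\le2\|E\|.$$
Each restricted profile occurs at least $m/5$ times as a row of $P_{RV_2}$. Its squared distance to $\mathcal M$ is therefore at most $Cn\rho/m$. By (5),
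$$|\Pi_{\mathcal M}\delta|^2\ge\Delta/5-Cn\rho/m\ge\Delta/10.$$
Since $\sqrt{K\ln n}\le\ln n+n/m$, this implies (6) for $c$ large.

**Case 4: $n^{2/5}<m<\sqrt n$.** Here $\Lambda\ge\ln2$ and $\sigma^2\ge\Delta\ge c\sigma\sqrt\Lambda$. Consequently
$$\sigma\ge\max(1,\sqrt\Lambda),\qquad n\rho\ge\sqrt n,\qquad m^2\rho\ge n^{3/10},\qquad K\le n^{3/5}\le m^2.\tag{7}$$
Fix $N=\lceil m^2/10\rceil\le|R|$.

**Lemma 5** *In Case 4, fix a community $G_l$. W.h.p. there is a seed $a'\in S\cap G_l$ such that $|I(a',N)|\le2N$ and some vector $u$ supported on $I(a',N)$ satisfies*
$$|u|^2\le C/m,\qquad|Pu-\mu_l|^2\le C\sigma\sqrt\Lambda.$$

Apply Lemma 5 with $l=j$ and $l=k$, choosing the first suitable seed each time. Let $I$ be the union of the two sets, and let $u\in\mathbb R^I$ be the difference of the two vectors. Then $|I|\le m^2$, and $(I,u)$ is independent of $X_{RV_2}$.

Write $Y=X_{IV_2}=M+F$, with $M=P_{IV_2}$ and $F=E_{IV_2}$. Let $B$ be the orthogonal projection of $\mathbb R^{V_2}$ on the vectors that are constant on communities.

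**Lemma 6** *In Case 4, w.h.p. $\|FB\|^2\le Cm\sigma$ and $\|\widehat\Sigma_{II}-YBY^t\|\le Cm\sigma$.*

Let $v$ be the projection of $u$ on the span of the $\min(K,|I|)$ leading eigenvectors of $\widehat\Sigma_{II}$. Then $\nu=Y^tv$ lies in a spectral space $\mathcal M$ of dimension at most $K$.

The matrix $YBY^t$ has rank at most $K$. By Weyl's inequality and Lemma 6, the remaining eigenvalues of $\widehat\Sigma_{II}$ are at most $Cm\sigma$. Using Lemma 6 again,
$$|BY^t(u-v)|^2\le Cm\sigma|u|^2\le C\sigma.$$
Now write
$$B\nu-\delta_{V_2}=(M^tu-\delta_{V_2})+BF^tu-BY^t(u-v).$$
Each term has squared norm at most $C\sigma\sqrt\Lambda\le C\Delta/c$, while $|\delta_{V_2}|^2\geq\Delta/5$. For $c$ large we obtain $|B\nu-\delta_{V_2}|\le|\delta_{V_2}|/2$. Therefore
$$\langle\nu,\delta\rangle=\langle B\nu,\delta_{V_2}\rangle\ge|\delta_{V_2}|^2/2.$$
Moreover, $|\nu-B\nu|^2\le|F^tv|^2\le Cn\rho/m$ by (4). It follows that
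$$|\Pi_{\mathcal M}\delta|^2\ge\frac{\langle\nu,\delta\rangle^2}{|\nu|^2}\ge\frac1C\min\Big\{\Delta,\frac{m\Delta^2}{n\rho}\Big\}\ge\frac{\rho m}{C}.$$
Since $m>n^{2/5}$ and $\sqrt{K}\le n^{3/10}$, inequality (6) holds for $n$ large. This proves Theorem 1. ∎

#### 5.1.1 Proof of Lemma 1

If $g_a=g_b$, the $Z_i$ are independent and symmetric. Condition on the list and on $(|Z_i|)_i$. Then $T(\mathcal L)=|\Pi\varepsilon|^2$, where $\varepsilon$ is a vector of independent uniform signs and $\Pi$ is a fixed projection of rank at most $\dim\mathcal L$. For an independent standard Gaussian vector $\zeta$,
$$\mathbb Ee^{T(\mathcal L)/4}=\mathbb Ee^{\langle\Pi\zeta,\varepsilon\rangle/\sqrt2}\le\mathbb Ee^{|\Pi\zeta|^2/4}\le2^{\dim\mathcal L/2}.$$
By Markov's inequality, each subspace separates the pair with probability at most $n^{-r-10}$. There are at most $n^8$ subspaces. ∎

#### 5.1.2 Proof of Lemma 2

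Suppose that a fixed vector $\nu$ and a number $\gamma>0$ satisfy
$$|\nu|\le1,\qquad\langle\nu,\delta\rangle\ge\gamma/2,\qquad|\nu|_\infty\le2\rho/\gamma.\tag{8}$$
The sum $\langle\nu,Z\rangle$ has variance at most $2\rho$, and its centred terms are bounded by $4\rho/\gamma$. The sum $\sum_i\nu_i^2Z_i^2$ has mean at most $2\rho$, and its terms lie in $[0,4\rho^2/\gamma^2]$.

By Bernstein's inequality, with probability at least $1-2e^{-\gamma^2/(75\rho)}$, the first sum is at least $\gamma/4$ and the second is at most $4\rho$. On this event, $T(\mathcal L)\ge\gamma^2/(64\rho)$ for every $\mathcal L$ containing $\nu$. It therefore suffices to find a member $\mathcal L$ of the list and a vector $\nu\in\mathcal L$ that satisfies (8), with $\gamma^2/\rho$ a large multiple of $\dim\mathcal L+\ln n$.

In situation (i), take $\gamma=|\Pi_{\mathcal L}\delta|$ and $\nu=\Pi_{\mathcal L}\delta/\gamma$. The entries of $\Pi_{\mathcal L}\delta$ are averages of entries of $\delta$, so (8) holds.

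In situation (ii), normalize the direction and choose its sign so that $|\nu|=1$ and $\gamma:=\langle\nu,\delta\rangle>0$. Since $\sqrt\rho\le\gamma\le\rho\sqrt n$, one of the clipping levels $\tau$ lies in $[\rho/\gamma,2\rho/\gamma]$. We have $(|y|-\tau)_+\le y^2/(4\tau)$ for all real $y$. Clipping thus changes $\langle\nu,\delta\rangle$ by at most $\rho/(4\tau)\le\gamma/4$, and the clipped vector satisfies (8). ∎

#### 5.1.3 Proof of Lemma 3

From $\Delta\le n\rho^2$ and $\Delta^2\ge c^2Kn\rho^3$ we get
$$n\ge\Delta/\rho\ge c^2K.\tag{9}$$
In particular $K\le|V|$. Let $\widehat P$ be the best rank-$K$ approximation of $X_{VV}$. The matrix $\widehat P-P_{VV}$ has rank at most $2K$ and norm at most $2\|E\|$. By (4), $\|\widehat P-P_{VV}\|_F^2\le CKn\rho$.

Replace each row of $\widehat P$ by the centre of its class, and call the result $\widetilde P$. Since $P_{VV}$ has at most $K$ distinct rows, the approximation guarantee gives $\|\widetilde P-\widehat P\|_F\le C\|P_{VV}-\widehat P\|_F$. Hence
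$$\|\widetilde P-P_{VV}\|_F^2\le CKn\rho.$$

Call $i\in V$ *bad* if $|\widetilde P_{iV}-P_{iV}|^2\ge\Delta/8$, and *good* otherwise. There are at most $CKn\rho/\Delta$ bad vertices. Distinct profiles, restricted to $V$, are at squared distance at least $\Delta-2\rho^2\ge\Delta/2$. So the good vertices of any one class lie in a single community.

The corresponding class space $\mathcal L$ therefore contains a vector, with entries in $[-\rho,\rho]$, that equals $\delta$ at every good vertex. Consequently
$$|\delta-\Pi_{\mathcal L}\delta|^2\le4\rho^2\cdot\frac{CKn\rho}{\Delta}\le\frac{C\Delta}{c^2}.$$
For $c$ large, $|\Pi_{\mathcal L}\delta|^2\ge\Delta/4$. Together with (9) and $\Delta\ge c\rho\ln n$, this gives (i). ∎

#### 5.1.4 Proof of Lemma 4

The spectral spaces do not depend on $X_{SV_2}$. Condition on them, fix $\mathcal M$ satisfying (6), and let $\gamma=|\Pi_{\mathcal M}\delta|$. For $a'\in S\cap G_j$ and $b'\in S\cap G_k$, the vector $\nu=\Pi_{\mathcal M}(X_{a'V_2}-X_{b'V_2})$ satisfies
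$$\mathbb E\langle\nu,\delta\rangle=\gamma^2,\qquad\operatorname{Var}\langle\nu,\delta\rangle\le2\rho\gamma^2,\qquad\mathbb E|\nu|^2\le\gamma^2+2\rho K.$$
Since $\gamma^2\ge32\rho$, the inequalities of Chebyshev and Markov show that, with probability at least $1/2$,
$$\frac{\langle\nu,\delta\rangle^2}{|\nu|^2}\ge\frac{\gamma^4}{16(\gamma^2+2\rho K)}\ge\min\Big\{\frac{\gamma^2}{32},\frac{\gamma^4}{64\rho K}\Big\}\ge c_2\rho\ln n.$$
There are at least $m/5$ disjoint pairs $(a',b')$, and they give independent trials. All of them fail with probability at most $2^{-m/5}$. ∎

#### 5.1.5 Proof of Lemma 5

Let $\bar\mu_h$ be the restriction of $\mu_h$ to $V_1$. For $i\in R\cup S$, write $x_i=X_{iV_1}=\bar\mu_{g_i}+e_i$. For a weight vector $w$, write $x_w=\sum_i w_ix_i$ and $e_w=\sum_i w_ie_i$. Let $R_l=R\cap G_l$ and $n'=|R_l|\ge m/5$.

*Step 1: conditioning on the rows.* W.h.p. we have $\|E_{RV_1}\|^2\le Cn\rho$, $|x_i|^2\le2n\rho$ for all $i\in R$, and
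$$\sum_{i\in R_l}|\langle\bar\mu_h,e_i\rangle|\le n'\sigma\quad\text{for all }h\le K.\tag{10}$$
The first two claims follow from (4). For (10), fix $h$ and one of the $2^{n'}$ choices of signs. Since $|\bar\mu_h|\le\sigma$, Hoeffding's inequality bounds the probability that the signed sum exceeds $n'\sigma$ by $e^{-2n'}$. A union bound gives (10).

Condition on a matrix $X_{RV_1}$ with these three properties. The seeds in $S\cap G_l$ now give at least $m/5$ independent trials. It suffices to show that each one succeeds with probability at least $1/2$.

*Step 2: the noise of the seed.* Fix $a'\in S\cap G_l$, let $w$ solve (3), and set $\xi_i=\langle e_{a'},x_i\rangle$. Then $\mathbb E\xi_i^2\le2\sigma^2$, and $\mathbb Ee^{\lambda\xi_i}\le e^{2\lambda^2\sigma^2}$ for $|\lambda|\le1$.

Take $\lambda=\sqrt\Lambda/\sigma$, which is at most $1$ by (7). Convexity and the constraint $w_i\le1/N$ give
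$$\mathbb E\exp\Big(\lambda\sum_iw_i|\xi_i|\Big)\le\frac1N\sum_{i\in R}\mathbb Ee^{\lambda|\xi_i|}\le\frac{2n}Ne^{2\Lambda}\le20e^{3\Lambda}.$$
By Jensen's inequality, $\mathbb E\sum_iw_i|\xi_i|\le C\sigma\sqrt\Lambda$.

Let $\tilde w=\mathbf 1_{I(a',N)}/N$. Given $w$, its coordinates are independent, with means $w_i$ and variances at most $w_i/N$. Hence
$$\mathbb E|P(\tilde w-w)|^2\le\sigma^2/N\le\sigma,\qquad\mathbb P\big(|I(a',N)|>2N\big)\le1/N.$$
By Markov's inequality, with probability at least $1/2$ we have both $|I(a',N)|\le2N$ and
$$\sum_iw_i|\xi_i|+\frac2{n'}\sum_{i\in R_l}|\xi_i|+|P(\tilde w-w)|^2\le C\sigma\sqrt\Lambda.\tag{11}$$
We show that the seed succeeds on this event.

*Step 3: a dichotomy.* Let $O=\{i\in R_l:w_i<1/N\}$. If $|O|\le n'/2$, then at least $m/10$ vertices of $G_l$ are kept with probability one. Take $u$ uniform on them. Then $|u|^2\le10/m$ and $Pu=\mu_l$.

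If $|O|>n'/2$, let $w'$ be the uniform distribution on $O$. A small move from $w$ towards $w'$ is feasible in (3), so $\langle x_{a'}-x_w,x_{w'}-x_w\rangle\le0$. Substituting $x_{a'}=\bar\mu_l+e_{a'}$ and $x_{w'}=\bar\mu_l+e_{w'}$ gives
$$|\bar\mu_l-x_w|^2\le|\langle e_{a'},x_{w'}-x_w\rangle|+\Big|\Big\langle\bar\mu_l-\sum_iw_i\bar\mu_{g_i},\,e_{w'}\Big\rangle\Big|+|\langle e_w,e_{w'}\rangle|.$$
The first term is at most $C\sigma\sqrt\Lambda$ by (11). The second is at most $4\sigma$ by (10). The third is at most
$$Cn\rho\,|w|\,|w'|\le Cn\rho/m^{3/2}\le C\sigma.$$
Also $|e_w|^2\le Cn\rho/N\le C\sigma$. The restriction of $Pw-\mu_l$ to $V_1$ therefore has squared norm at most $C\sigma\sqrt\Lambda$. By (5), the same order of bound holds for the whole vector.

By (11), $u=\tilde w$ satisfies $|Pu-\mu_l|^2\le C\sigma\sqrt\Lambda$. Finally, $|u|^2\le2/N\le C/m$. ∎

#### 5.1.6 Proof of Lemma 6

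Condition on $I$, and let $\Theta=P_{RV_2}P_{RV_2}^t$. Let $W$ be $FF^t$ with its diagonal set to zero. Since $MB=M$,
$$\widehat\Sigma_{II}-YBY^t=W-FBF^t+\operatorname{diag}\big(\widehat\Sigma_{ii}-\Theta_{ii}-2(MF^t)_{ii}\big)_{i\in I}.\tag{12}$$

*The diagonal term.* For $i\ne h$, the entry $\Sigma_{ih}$ is a sum of independent Bernoulli variables with mean $\Theta_{ih}\le\sigma^2$. Recall that $\sigma\ge1$. By Bernstein's inequality, w.h.p. all the quantities $|\Sigma_{ih}-\Theta_{ih}|$ with $i\ne h$, and all the $|(MF^t)_{ii}|$, are at most $\eta:=C\sigma\ln n$.

Each $i\in R$ has another vertex $i'\in R$ in its community. The minimum defining $\hat\imath$ is therefore at most $2\eta$. If $g_{\hat\imath}=g_i$, then $\Theta_{i\hat\imath}=\Theta_{ii}$. Otherwise $h=i'$ is allowed in the maximum, and
$$|\Theta_{ii}-\Theta_{i\hat\imath}|=|\Theta_{ii'}-\Theta_{\hat\imath i'}|\le4\eta.$$
In both cases $|\widehat\Sigma_{ii}-\Theta_{ii}|\le5\eta$. The diagonal term in (12) thus has norm at most $7\eta\le Cm\sigma$.

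*A matrix inequality.* Let $\Gamma$ be a sum of independent centred random matrices with at most $n$ rows and columns. Define:

- $\theta_1^2=\max(\|\mathbb E\Gamma\Gamma^t\|,\|\mathbb E\Gamma^t\Gamma\|)$;
- $\theta_2^2$, the operator norm of the covariance matrix of the entries of $\Gamma$;
- $\theta_3$, an almost sure bound on the norms of the summands.

Then for every $r'>0$, with probability at least $1-n^{-r'}$,
$$\|\Gamma\|\le C_{r'}\big(\theta_1+\theta_2\ln^{3/2}n+\theta_3\ln^2n\big).$$
This is the sharp matrix concentration theorem of Brailovskaya and van Handel [22, Section 2.3], applied to the self-adjoint dilation of $\Gamma$. We have bounded the norm of the free model by $2\theta_1$ and split the mixed terms by Young's inequality. We use it with $r'=r+4$.

Let $F'$ consist of some of the rows of $F$, and let $L$ be a fixed matrix of rank at most $m^2$. Apply the inequality to $\Gamma=F'L$, with one summand for each entry of $F'$. Since $F'$ has at most $m^2$ rows,
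$$\theta_1^2\le\rho\max(\|L\|_F^2,\,m^2\|L\|^2)=\rho m^2\|L\|^2,\qquad\theta_2^2\le\rho\|L\|^2,$$
and we may take $\theta_3=\max_h|L_{h:}|$, the largest norm of a row of $L$. As $m\ge\ln^{3/2}n$,
$$\|F'L\|\le C\Big(m\sqrt\rho\,\|L\|+\ln^2n\,\max_h|L_{h:}|\Big).\tag{13}$$

*The term $FBF^t$.* Take $F'=F$ and $L=B$. By (7) and (13), $\|FB\|^2\le Cm^2\rho\le Cm\sigma$.

*The term $W$.* For $J\subset I$, let $F_J$ be $F$ with the rows outside $J$ set to zero. Then $W$ is four times the average of $F_JF_{I\setminus J}^t$ over all subsets $J$.

Fix $J$ and let $L=F_{I\setminus J}^t$, which is independent of $F_J$. With probability at least $1-Cn^{-r-4}$, we have $\|L\|\le C\sqrt{n\rho}$ by [7], and $\max_h|L_{h:}|^2\le Cm^2\rho$ by Chernoff's bound and (7). Applying (13) conditionally on $L$ gives, with probability at least $1-Cn^{-r-4}$,
$$\|F_JF_{I\setminus J}^t\|\le C\big(m\sigma+m\sqrt\rho\,\ln^2n\big)\le Cm\sigma.$$
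The last step uses $\sigma/\sqrt\rho\ge n^{1/4}$.

By Markov's inequality, w.h.p. this bound fails for at most a fraction $n^{-2}$ of the subsets $J$. For those subsets the norm is still at most $n^2$. Hence $\|W\|\le Cm\sigma+4$, and the lemma follows from (12). ∎

### 5.2 Proof of Theorem 2

Let $J$ be the largest power of two not exceeding $\min\{(K-1)/2,\,s/16\}$, so that $J\ge\min(K,s)/32$. Let $H$ be the Sylvester–Hadamard matrix of order $J$. It is symmetric, has entries $\pm1$, and satisfies $H^2=J\,\mathrm{Id}$. Set
$$p=\frac4s,\qquad\beta=\frac{s^2}{32n},\qquad\epsilon^2=\frac{\rho\beta}{16J}.$$
The definition of $s$ gives $s^2\le\min(K,s)\,n\rho$. Therefore
$$Jp\le\tfrac14,\qquad np^2\beta=\tfrac12,\qquad\beta D^4\le\tfrac12,\qquad\epsilon\le\rho/4.\tag{14}$$

There are $2J+1\le K$ labels. Each label $(l,\omega)\in[J]\times\{\pm1\}$ has probability $p/2$, and the label $0$ has probability $1-Jp$. Define
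$$Q_{(l,\omega),(l',\omega')}=\rho/2+\epsilon\,\omega\omega'H_{ll'},$$
and set every entry involving the label $0$ to $\rho/2$. All entries lie in $[\rho/4,3\rho/4]$, and $\mathbb Ex=Jp$.

*Proof of (a).* Each nonzero label has expected count $2n/s\ge2\sqrt n$. By the bounds of Chernoff and Hoeffding, with probability at least $1-ne^{-\sqrt n/4}$, all these counts are at least $n/s\ge m$ and $|G_0|>n/2$.

On the $2J$ nonzero labels, any two rows of $Q$ are at squared distance at least $2J\epsilon^2$. Hence $\Delta\ge2J\epsilon^2n/s=\rho s/256$.

*Proof of (b).* For a set $\alpha$ of vertex pairs, viewed as a graph, let $\kappa_\alpha$ be the joint cumulant of $x$ and $(P_{ii'})_{\{i,i'\}\in\alpha}$. We use the bound of Schramm and Wein for binary observations [20, Theorem 2.7]. If the observations are conditionally independent Bernoulli variables with means in $[\tau_0,\tau_1]\subset(0,1)$, then every polynomial $f$ of degree at most $D$ satisfies
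$$\mathbb E(f(X)-x)^2\ge\operatorname{Var}(x)-\sum_{1\le|\alpha|\le D}\frac{\kappa_\alpha^2}{(\tau_0(1-\tau_1))^{|\alpha|}}.\tag{15}$$
We take $\tau_0=\rho/4$ and $\tau_1=3/4$, so that $\tau_0(1-\tau_1)=\rho/16$. Call a graph *even* if all its degrees are even.

**Lemma 7** *Let $\alpha\ne\emptyset$. Then $\kappa_\alpha=0$ unless $\alpha$ is connected, is even and contains vertex $1$. If such an $\alpha$ has $v$ vertices and $v+\ell$ edges, then*
$$|\kappa_\alpha|\le(\ell+2)^{\ell+1}\,(\epsilon^2J)^{(v+\ell)/2}\,p^{v-1}\,\mathbb Ex.$$

For the graphs in Lemma 7 with at most $D$ edges, we have $v\ge3$, $\ell\ge0$ and $\ell+2\le D$. Each such graph is determined by an Euler tour from vertex $1$. Among the $v+\ell-1$ interior positions of the tour, $v-1$ are first visits and $\ell$ are repeats. There are thus at most $n^{v-1}D^{2\ell}$ graphs with given $v$ and $\ell$.

Using $16\epsilon^2J/\rho=\beta$ and (14), the sum in (15) is at most
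$$(\mathbb Ex)^2\,\beta\sum_{v\ge3}(np^2\beta)^{v-1}\sum_{\ell\ge0}(\ell+2)^2(\beta D^4)^\ell\le11\beta\,(\mathbb Ex)^2.$$
Since $\mathbb Ex\le1/4$, we have $(\mathbb Ex)^2\le\operatorname{Var}(x)$. Since also $11\beta\le s^2/n$, part (b) follows. ∎

#### 5.2.1 Proof of Lemma 7

The matrix $H$ is fixed and the labels are independent. If $\alpha$ is disconnected or does not contain vertex $1$, the variables split into two independent families, and $\kappa_\alpha=0$.

Otherwise, replace $P_{ii'}$ by $P_{ii'}-\rho/2$, which leaves the cumulant unchanged. Expand
$$\kappa_\alpha=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}\mathfrak m(A).\tag{16}$$
Here $\pi$ ranges over the partitions of $\alpha\cup\{x\}$, and $\mathfrak m(A)$ is the expectation of the product of the variables in $A$.

*Bounding one product.* Associate with a block $A$ the graph of its edges, adding vertex $1$ if $x\in A$. Let this graph have $d_A$ edges, $v_A$ vertices and $c_A$ components. Averaging over the signs $\omega$ shows that $\mathfrak m(A)=0$ unless the graph is even. In particular, $\kappa_\alpha=0$ unless $\alpha$ is even. For an even block,
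$$\mathfrak m(A)=\epsilon^{d_A}p^{v_A}\sum_{(l_i)\in[J]^{v_A}}\ \prod_{\{i,i'\}\in A}H_{l_il_{i'}}.$$

Mingo and Speicher [23] prove that, for a connected graph with $d$ edges and no bridge, a sum of this form is at most $J\|H\|^d$ in absolute value. An even graph has no bridge, and $\|H\|=\sqrt J$. Applying their bound to each component gives
$$|\mathfrak m(A)|\le(\epsilon^2J)^{d_A/2}\,p^{v_A-c_A}\,(Jp)^{c_A}.$$
Spanning forests of the blocks together connect $\alpha$, so $\sum_A(v_A-c_A)\ge v-1$. Since $p\le Jp=\mathbb Ex\le1$, each product in (16) is at most
$$(\epsilon^2J)^{(v+\ell)/2}\,p^{v-1}\,\mathbb Ex$$
in absolute value.

*Counting the products.* It remains to bound the sum of $(|\pi|-1)!$ over partitions into even blocks. This is the number of ordered partitions into even blocks in which the block of $x$ comes first.

Fix a spanning tree of $\alpha$. There are $\ell+1$ edges outside the tree, and an even subgraph is determined by which of these it contains. Every block other than the first contains at least one of them, so there are at most $\ell+2$ blocks. The ordered partition is thus determined by a map from these $\ell+1$ edges to $\{1,\dots,\ell+2\}$. There are $(\ell+2)^{\ell+1}$ such maps. ∎
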